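\documentclass{amsart}
\usepackage{amssymb,booktabs,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cT}{\mathcal{T}}
\DeclareMathOperator{\argmin}{argmin}
\DeclareMathOperator{\suc}{suc}
\DeclareMathOperator{\pre}{pre}

\begin{document}

\title[Optimal backward error for AEiCP]{A DC Algorithm with Optimal Backward Error for the Asymmetric Eigenvalue Complementarity Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{Primary 65F15, 90C33, 68Q17; Secondary 90C26, 42A82}
\keywords{Eigenvalue complementarity, DC algorithm, backward error, PPAD, positive definite functions}

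\begin{abstract}
We determine how accurately the Asymmetric Eigenvalue Complementarity Problem (AEiCP) for a pair $(A,B)$, with $B$ symmetric positive definite, can be solved in polynomial time. Accuracy means backward error in the operator norm induced by $B$, relative to the skew part $K=(A-A^\top)/2$. Discarding $K$ gives the constant $1$. We prove that the optimal constant is $\sqrt{2/3}$ on the class of entrywise nonnegative $B$. For every $A$ and in every dimension, a Difference-of-Convex (DC) algorithm in which $K$ acts as a force reaches backward error $\sqrt{2/3}\,\|K\|+\eta$ in $O(1+\|A\|^3/\eta^3)$ iterations. Reaching $c\|K\|$ for any fixed $0<c<\sqrt{2/3}$ is PPAD-complete, even when $\|A\|/\|K\|$ is polynomially bounded. For $B=I$, the optimal constant is the best constant of a fractional Sobolev inequality for nonnegative functions, and lies between $0.806$ and $0.817$. For unrestricted symmetric positive definite $B$, it is $1$. In contrast, three known nonlinear programming formulations of AEiCP can have $2^{n-1}-1$ local minimizers that are not solutions, even when $K=0$.
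\end{abstract}

\maketitle

\section{Introduction}

Given $A,B\in\R^{n\times n}$, the Asymmetric Eigenvalue Complementarity Problem asks for a scalar $\lambda$ and a complementary eigenvector $x$ such that
\begin{equation}\label{eq:aeicp}
w=\lambda Bx-Ax,\qquad x^\top w=0,\qquad 0\neq x\ge0,\quad w\ge 0.\tag{AEiCP}
\end{equation}
A solution exists whenever $B$ is positive definite \cite{Judice09}. We work under the following assumption.

\begin{hypothesis}
The matrix $B$ is symmetric positive definite.
\end{hypothesis}

We write $\langle u,v\rangle=u^\top Bv$, $\|u\|=\langle u,u\rangle^{1/2}$, and $\|E\|=\max\{u^\top Ev:\|u\|=\|v\|=1\}$ for a matrix $E$. The Euclidean norm is $|\cdot|$, the vector of ones is $e$, and $\Omega_n=\{x\in\R^n_+:e^\top x=1\}$. We split $A=S+K$ into its symmetric and skew parts. As for ordinary eigenproblems \cite{Higham}, the \emph{backward error} of a vector $0\ne x\ge0$ is
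$$\beta(x)=\min\{\|E\|: x\text{ is a complementary eigenvector of }(A+E,B)\}.$$
Replacing $A$ by $sB+tA$ with $t>0$ multiplies both $\beta(x)$ and $\|K\|$ by $t$. Hence $\beta(x)/\|K\|$ is unaffected by the usual shift that makes $A$ positive definite.

When $K=0$, the solutions are the stationary points of the Rayleigh quotient on $\Omega_n$ \cite{Queiroz}. The DC Algorithm (DCA) \cite{Pham97} can approximate them through the formulation
\begin{equation}\label{eq:QP}
\max\{x^\top Ax: x^\top Bx\le1,\ x\ge0\},\tag{QP}
\end{equation}
see \cite{NiuS}. Niu \cite{NiuA} points out, with an example of order two, that for $K\neq0$ such formulations solve only the symmetrized problem. Their solutions do satisfy $\beta(x)\le\|K\|$, as one sees by taking $E=-K$. This bound is attained for $n=2$, $B=I$ and $S=ee^\top$.

Methods designed for the asymmetric case include enumerative \cite{Judice09}, power-type \cite{CostaSeeger} and splitting \cite{Iusem} algorithms. In \cite{NiuA}, seven DCA-type algorithms are applied to three nonlinear programming (NLP) formulations of \eqref{eq:aeicp}. The convergence theorems there concern critical points of those formulations, and improving the accuracy of the computed eigenvectors is proposed as future work. We know of no polynomial-time guarantee, valid for all $A$, that improves on the constant $1$ given by symmetrization.

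In this paper, we find the best constant that any such improvement can guarantee. For a class $\cB$ of matrices and a rational $c>0$, consider the following problem.

\smallskip\noindent
$\mathrm P_c(\cB)$: \emph{given rational $A\ne A^\top$ and $B\in\cB$, and an integer $T\ge\|A\|/\|K\|$ written in unary, find a rational $x$ with $\beta(x)\le c\|K\|$.}
\smallskip

\noindent The integer $T$ allows a running time polynomial in the inverse of the relative accuracy, as is natural for DCA. Let
\begin{equation}\label{eq:kappaI}
\kappa_I=\sup_b\ \frac{\sum_k|k|\,|\hat b_k|^2}{\big(\sum_k|\hat b_k|^2\big)^{1/2}\big(\sum_kk^2|\hat b_k|^2\big)^{1/2}},
\end{equation}
where $b$ ranges over the nonconstant, \emph{nonnegative}, $2\pi$-periodic Lipschitz functions and $\hat b_k$ are the Fourier coefficients of $b$.

\begin{table}[ht]
\caption{Optimal constants for three classes of matrices $B$.}\label{tab}
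\centering
\begin{tabular}{ll}\toprule
Class $\cB$ & Constant $\kappa$\\\midrule
symmetric positive definite & $1$\\
symmetric positive definite with nonnegative entries & $\sqrt{2/3}$\\
identity matrices & $\kappa_I\in(0.806,\sqrt{2/3}\,]$\\\bottomrule
\end{tabular}
\end{table}

\begin{theorem}\label{thm:main}
Let $\cB$ be a class in Table~\ref{tab}, and let $\kappa$ be its constant.
\begin{itemize}
\item \textbf{(upper bound)} For every rational $c>\kappa$, Algorithm~\ref{alg} solves $\mathrm P_c(\cB)$ in polynomial time.
\item \textbf{(lower bound)} For every rational $c\in(0,\kappa)$, the problem $\mathrm P_c(\cB)$ is PPAD-complete. This remains true if $\|A-B\|\le1/2$, so that $A$ is positive definite.
\end{itemize}
\end{theorem}

PPAD-complete problems \cite{Papa} are as hard as computing a Nash equilibrium of a bimatrix game \cite{CDT}. Unless these can be solved in polynomial time, no acceleration, initialization or reformulation improves on the constants of Table~\ref{tab}. The theorem does not decide the endpoint $c=\kappa$. In its hard instances $\|A\|/\|K\|$ grows polynomially, so it says nothing about errors that are a fixed fraction of $\|A\|$.

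The closest complexity results we know concern quadratic programs and variational inequalities. Computing a KKT point of a box-constrained quadratic program is CLS-complete at exponential accuracy \cite{FGHS}. Affine variational inequalities on non-Euclidean $\ell_p$ balls are PPAD-complete at inverse polynomial accuracy \cite{APY}. These statements do not identify a best error relative to the skew part.

Several of our tools have precedents. Controlling a dynamics by the gain along its cycles is familiar from near-potential games \cite{COP}, and the largest ratio of circulation to length is a form of Ma\~n\'e's critical value \cite{CIPP}. We evaluate this ratio by a positivity certificate of Delsarte type \cite{DGS}. The scalar moment inequality that this produces may well be known. Our reduction uses reversible computation \cite{Bennett} and the embedding of a path in a continuous problem \cite{HPV}. It also uses a rapid winding, in the spirit of convex integration.

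Section~\ref{sec:upper} proves a sharp inequality for closed curves and derives the upper bound from it. Section~\ref{sec:lower} proves the lower bound. Section~\ref{sec:nlp} shows that the local minimizers of the three formulations in \cite{NiuA} satisfy no bound of the form $c\|K\|$.

\section{DCA with skew force for \eqref{eq:aeicp}}\label{sec:upper}

\subsection{Backward error}
For $0\ne x\ge0$, put
$$\lambda(x)=\frac{x^\top Ax}{\|x\|^2},\quad w(x)=\lambda(x)Bx-Ax,\quad \cT(x)=\{v:v_i\ge0\text{ if }x_i=0\}.$$

\begin{lemma}\label{lem:beta}
We have
\begin{equation}\label{eq:beta1}
\beta(x)=\min\{\|\lambda x-B^{-1}(Ax+w)\|/\|x\|:\lambda\in\R,\ w\ge0,\ x^\top w=0\}.
\end{equation}
Moreover, $\beta(x)\le\epsilon$ if and only if
\begin{equation}\label{eq:beta2}
v^\top w(x)\ge-\epsilon\|x\|\min_{s\in\R}\|v-sx\|,\qquad\forall v\in\cT(x).
\end{equation}
\end{lemma}
\begin{proof}
The least norm of a matrix $E$ with $Ex=r$ is $\|B^{-1}r\|/\|x\|$, attained at $E=rx^\top B/\|x\|^2$. This gives \eqref{eq:beta1}. Since $\langle x,B^{-1}w\rangle=0$, the optimal $\lambda$ is $\lambda(x)$. The admissible vectors $B^{-1}w$ form the dual cone of $\cT(x)$. By Moreau's decomposition,
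$$\|x\|\beta(x)=\max\{-v^\top w(x):v\in\cT(x),\ \|v\|\le1\}.$$
Now \eqref{eq:beta2} follows from $x^\top w(x)=0$ and $\cT(x)+\R x=\cT(x)$.
\end{proof}

For $B=I$ and $x\in\Omega_n$, the negative part of $w(x)$ has norm at most $\beta(x)$. An upper bound on $\beta$ thus also controls the feasibility measure reported in \cite{NiuA}.

\subsection{A circulation inequality}
Let $\mathcal C=\{x\ge0:\|x\|\le1\}$ be the feasible set of \eqref{eq:QP}.

\begin{theorem}\label{thm:circ}
Let $\cB$ and $\kappa$ be as in Table~\ref{tab}, let $B\in\cB$, and let $K$ be skew. Every closed Lipschitz curve $x(t)$ in $\mathcal C$ satisfies
$$\oint\dot x^\top Kx\,dt\le\kappa\,\|K\|\oint\|\dot x\|\,dt.$$
Moreover, $0.806<\kappa_I\le\sqrt{2/3}$.
\end{theorem}
\begin{proof}
We may assume that the curve has length $\ell>0$. Parametrize it at constant speed with period $2\pi$. Let $\hat x_k$ be its Fourier coefficients, $\nu_k=\|\hat x_k\|^2$, and $\mu_j=\sum_k|k|^j\nu_k$. By Parseval's identity,
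$$\mu_0\le1,\qquad \mu_2=(\ell/2\pi)^2,\qquad \frac1{2\pi}\oint\dot x^\top Kx\,dt\le\|K\|\mu_1 .$$
It suffices to prove $\mu_1\le\kappa\sqrt{\mu_0\mu_2}$. For $\kappa=1$, this is the Cauchy--Schwarz inequality. For $B=I$, apply \eqref{eq:kappaI} to each coordinate of the curve, and then use the Cauchy--Schwarz inequality.

\textbf{(nonnegative entries):} In this case $\langle u,v\rangle\ge0$ for all $u,v\ge0$. Hence
$$r(s):=\sum_k\nu_k\cos ks=\frac1{2\pi}\int_0^{2\pi}\langle x(t),x(t+s)\rangle\,dt\ge0,\qquad\forall s\in\R.$$
The Fourier series of the second Bernoulli polynomial gives
$$\xi^2-|\xi|+\frac16\ \ge\ \sum_{j\ge1}\frac{\cos2\pi j\xi}{\pi^2j^2},\qquad\forall\xi\in\R.$$
Indeed, equality holds for $|\xi|\le1$, and for $|\xi|>1$ the two sides are separated by $1/6$. Put $\xi=ak$ with $a>0$, multiply by $\nu_k$, and sum over $k$:
$$a^2\mu_2-a\mu_1+\frac{\mu_0}6\ \ge\ \sum_{j\ge1}\frac{r(2\pi ja)}{\pi^2j^2}\ \ge\ 0.$$
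Taking $a=\mu_1/(2\mu_2)$ yields
$$\boxed{\mu_1^2\le\tfrac23\,\mu_0\mu_2.}$$

\textbf{(bounds on $\kappa_I$):} The last argument applies to every nonnegative scalar function, so $\kappa_I\le\sqrt{2/3}$. For the other bound, let $b(t)=(1-t^2)_+^{5/2}$, periodize $b(t/\sigma)$, and let $\sigma\to0$. The Fourier transform of $b$ is continuous and $O(\xi^{-2})$, so the sums in \eqref{eq:kappaI}, suitably rescaled, are convergent Riemann sums. Thus
$$\kappa_I\ge\mathcal D\Big/\Big(\int b^2\int b'^2\Big)^{1/2},\qquad \int b^2=\frac{512}{693},\qquad\int b'^2=\frac{160}{63},$$
where $\mathcal D$ is the Dirichlet integral of the harmonic extension of $b$ to a half-plane. The Joukowski map carries this extension to a half-disc. Its boundary values there are $0$ on the diameter and $\sin^5\theta=(10\sin\theta-5\sin3\theta+\sin5\theta)/16$ on the arc. Therefore
$$\mathcal D=\frac\pi2\cdot\frac{10^2+3\cdot5^2+5}{256}=\frac{45\pi}{128},$$
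and the quotient equals $0.8062\ldots$
\end{proof}

\subsection{DCA-S}
Let $h(x)=\frac12x^\top(S+\rho B)x$. DCA for the shifted problem \eqref{eq:QP} maximizes the linearization of $h$ over $\mathcal C$. The \emph{DCA with Skew force} (DCA-S) adds the vector $Kx^k$ to $\nabla h(x^k)$, in the place where the hybrid methods of \cite{NiuA} add an inertial force.

\begin{algorithm}[ht]
\caption{DCA-S for \eqref{eq:aeicp}}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $x^0\ge0$ with $\|x^0\|=1$, $L\ge\|A\|$, $\eta\in(0,L]$;
\STATE $\rho\leftarrow24L^2/\eta$;\quad $N\leftarrow\lceil384(L/\eta)^3\rceil$;
\FOR{$k=0,\ldots,N-1$}
\STATE $x^{k+1}\in\argmin\{-x^\top(\nabla h(x^k)+Kx^k+B\delta^k):x\in\mathcal C\}$, with $\|\delta^k\|\le\eta/8$;
\ENDFOR
\RETURN an iterate with the least backward error.
\end{algorithmic}
\end{algorithm}

Two comments on Algorithm~\ref{alg} are in order.
\begin{itemize}
\item The vectors $\delta^k$ are arbitrary and account for rounding. One may take $\delta^k=0$.
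\item The iteration is a shifted power iteration on the cone, of the kind studied in \cite{CostaSeeger,Iusem}, and we claim no novelty for it. It need not converge to a solution. Our contribution is the following bound.
\end{itemize}

\begin{theorem}[Accuracy of DCA-S]\label{thm:dca}
Let $B\in\cB$, with $\cB$ and $\kappa$ as in Table~\ref{tab}. For every $A$, Algorithm~\ref{alg} returns a vector $x$ with $\beta(x)\le\kappa\|K\|+\eta$.
\end{theorem}
\begin{proof}
Let $y^k$ be the projection, in the norm $\|\cdot\|$, of $g^k=\rho x^k+B^{-1}Ax^k+\delta^k$ onto $\R^n_+$. Projections are nonexpansive, so $\|y^k-\rho x^k\|\le2L$ and $\|y^k\|\ge\rho-2L>0$. By Moreau's decomposition, $x^{k+1}=y^k/\|y^k\|$, and there is $w^k\ge0$ with $(w^k)^\top x^{k+1}=0$ such that
\begin{equation}\label{eq:step}
B^{-1}(Ax^k+w^k)+\delta^k=\|y^k\|x^{k+1}-\rho x^k.
\end{equation}
Put $d^k=x^{k+1}-x^k$, $\tau=\kappa\|K\|\le L$ and $R(x)=\frac12x^\top Sx$.

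\textbf{(error at an iterate):} Use \eqref{eq:step} in \eqref{eq:beta1}, with $\lambda=\|y^k\|-\rho$ and $w=w^k$. The residual is $\delta^k-\rho d^k-B^{-1}Ad^k$, so
\begin{equation}\label{eq:err}
\beta(x^{k+1})\le(\rho+L)\|d^k\|+\eta/8.
\end{equation}

\textbf{(ascent up to circulation):} Take the inner product of \eqref{eq:step} with $d^k$. We have $(w^k)^\top d^k\le0$ and $\langle x^{k+1},d^k\rangle=-\langle x^k,d^k\rangle=\|d^k\|^2/2$. Hence
$$(d^k)^\top Ax^k\ge(\rho-L)\|d^k\|^2-\tfrac\eta8\|d^k\|.$$
Also $(d^k)^\top Sx^k\le R(x^{k+1})-R(x^k)+\frac L2\|d^k\|^2$. Therefore
\begin{equation}\label{eq:ascent}
(\rho-2L)\|d^k\|^2-\tfrac\eta8\|d^k\|\le R(x^{k+1})-R(x^k)+(d^k)^\top Kx^k.
\end{equation}
The last term is the circulation along the segment $[x^k,x^{k+1}]$. Close the polygon $x^0,\ldots,x^N$ by the segment $[x^N,x^0]$, which has length at most $2$ and circulation at least $-L$. Theorem~\ref{thm:circ} gives
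$$\sum_{k<N}(d^k)^\top Kx^k\le\tau\sum_{k<N}\|d^k\|+3L.$$
Summing \eqref{eq:ascent} and using $R(x^N)-R(x^0)\le L$, we get
\begin{equation}\label{eq:sum}
\boxed{\sum_{k<N}\|d^k\|\Big((\rho-2L)\|d^k\|-\tau-\frac\eta8\Big)\le4L.}
\end{equation}

\textbf{(conclusion):} Suppose that $\beta(x^{k+1})>\tau+\eta$ for all $k<N$. By \eqref{eq:err},
$$\|d^k\|>\frac{\tau+7\eta/8}{\rho+L}\ge\frac{\eta}{2\rho}.$$
Each bracket in \eqref{eq:sum} then exceeds $\frac34\eta-6L^2/\rho=\eta/2$. Thus $N\eta^2/(4\rho)<4L$, that is, $N<384(L/\eta)^3$. This contradicts the choice of $N$.
\end{proof}

\begin{remark}\label{rmk:bits}
The algorithm runs in time polynomial in the input size and $L/\eta$. Store a rational $\tilde x^k$ of polynomial size within $\eta/(8(\rho+L))$ of $x^k$, and take $\delta^k=(\rho I+B^{-1}A)(\tilde x^k-x^k)$. Then $g^k$ is rational. The vector $y^k$ and the number $\beta(y^k)^2=\beta(x^{k+1})^2$ are obtained from rational convex quadratic programs, which are solvable in polynomial time \cite{KTK}.

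For $c>\kappa$, fix a rational $\kappa'\in(\kappa,c)$. Choose rational $L$ and $\eta$ within a factor two of $\|A\|$ and $\min\{1,c-\kappa'\}\|K\|$, from above and from below respectively. Then $L/\eta=O(T)$, which proves the upper bound in Theorem~\ref{thm:main}.
\end{remark}

\section{The lower bound}\label{sec:lower}

Fix $\cB$ and $0<c<\kappa$. The hard instances have the form
\begin{equation}\label{eq:inst}
A=S+(K_0\oplus0),\qquad B=B_0\oplus I,
\end{equation}
where $K_0$ and $B_0$ depend only on $\cB$ and $c$. We first choose these blocks so that Theorem~\ref{thm:circ} is nearly tight on some loop. We then encode a PPAD-complete problem in a one-parameter family of functions, and use the loop to drive the parameter. Finally we represent the whole construction by the symmetric matrix $S$.

A \emph{spline} is a $C^1$ piecewise polynomial function with rational coefficients and breakpoints. A function built from an input instance is \emph{local} if it is given as a sum of polynomially many terms with the following properties. Each term depends on $O(1)$ variables and is $C^1$. Its value, its gradient and the Lipschitz constant of its gradient are polynomially bounded on the domain. Its value and gradient at rational points are rational and computable in polynomial time. The sum and the product of two local functions are local. Constants and polynomials may depend on $\cB$ and $c$.

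\subsection{Extremal loops}
For blocks $B_0,K_0$ of order $m$, with $\|\cdot\|$ induced by $B_0$, define
$$\omega_p(v)=\frac{v^\top K_0p}{\|p\|^2},\qquad\ell_p(v)=\min_{s\in\R}\frac{\|v-sp\|}{\|p\|}.$$
Their integrals along a curve are the circulation and the length of its radial projection onto the unit sphere.

\begin{lemma}\label{lem:loop}
There are a rational $B_0\in\cB$ of some order $m$, a rational skew $K_0\neq0$, and a $1$-periodic spline curve $\gamma$ in the relative interior of $\Omega_m$ such that
\begin{equation}\label{eq:loop}
\int_0^1\big(\omega_\gamma(\dot\gamma)-\epsilon\,\ell_\gamma(\dot\gamma)\big)\,dt>0,\qquad\epsilon:=c\|K_0\|.
\end{equation}
\end{lemma}
\begin{proof}
Inequality \eqref{eq:loop} survives small changes of $B_0$ and $K_0$. It also survives changes of $\gamma$ that are small uniformly, with derivative small in $L^1$. So it suffices to find real blocks with $\|K_0\|\le1$, and a closed Lipschitz curve in $\R^m_+\setminus\{0\}$ whose ratio $\int\omega/\int\ell$ exceeds $c$.

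Let $E$ be the space of real trigonometric polynomials of degree less than $N$, with the mean-square inner product $(\cdot,\cdot)$. Let $J$ multiply the $k$th coefficient by $i\operatorname{sign}k$. This operator is skew and has norm at most $1$. For $b\in E$ of norm one, put $b_t=b(\cdot+t)$, $\nu_k=|\hat b_k|^2$ and $\mu_j=\sum|k|^j\nu_k$. Then
$$(\dot b_t,Jb_t)=\mu_1,\qquad(\dot b_t,\dot b_t)=\mu_2,\qquad(b_s,b_t)=\sum_k\nu_k\cos k(s-t).$$
So the loop $t\mapsto b_t$ has ratio $\mu_1/\sqrt{\mu_2}$.

\textbf{(identity matrices):} By \eqref{eq:kappaI} and Fej\'er approximation, we may choose $N$ and $b\ge0$ with ratio greater than $c$. Sampling at $m=2N-1$ equispaced points is, up to a factor, an isometry from $E$ onto $\R^m$. Let $B_0=I$, and let $K_0$ and $\gamma$ be the images of $J$ and of the loop.

\textbf{(the other classes):} For the first class of Table~\ref{tab}, take $\nu_{\pm1}=1/2$, which has ratio $1$. For the second, take $\nu_k=(N-|k|)/N^2$ for $|k|<N$. Then $(b_s,b_t)\ge0$, because this is a Fej\'er kernel, and
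$$\mu_1=\frac{N^2-1}{3N},\qquad\mu_2=\frac{N^2-1}6,\qquad\frac{\mu_1}{\sqrt{\mu_2}}=\sqrt{\tfrac23(1-N^{-2})}.$$
The ratio exceeds $c$ for large $N$. In both cases put $v_j=b_{2\pi j/m}$ for $1\le j\le m$, and for $\theta>0$ define
$$B_0=\big[(v_i,v_j)\big]_{i,j}+\theta I,\qquad K_0=\big[(v_i,Jv_j)\big]_{i,j}.$$
Then $B_0\in\cB$ and $\|K_0\|\le1$. Let $\gamma$ be the closed polygon through the successive vertices of $\Omega_m$. For large $m$, its ratio tends, as $\theta\to0$, to that of the polygon $v_1\cdots v_m$ in $E$. As $m\to\infty$, the latter ratio tends to $\mu_1/\sqrt{\mu_2}>c$.
\end{proof}

\subsection{An isolated branch of critical points}
We reduce from the PPAD-complete problem \textsc{End-of-Line} \cite{Papa,DGP}. Its input consists of Boolean circuits $\suc,\pre:\{0,1\}^q\to\{0,1\}^q$ with $\pre(0)=0\ne\suc(0)$. A solution is a vector $a$ with $\pre(\suc(a))\ne a$ or $\suc(\pre(a))\ne a\ne0$.

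\begin{lemma}\label{lem:branch}
From an instance of \textsc{End-of-Line}, one can compute in polynomial time a polynomially bounded integer $H$, a cube $U$, and local functions $\Phi$ and $D\ge0$ on $U\times[-4,H+2]$ with the following property. Suppose that
\begin{equation}\label{eq:gap}
\nabla_u\Phi(u,t)^\top(u'-u)\ge-1/100,\qquad\forall u'\in U.
\end{equation}
Then either rounding $u$ gives a solution of the instance, or
\begin{equation}\label{eq:dich}
\big(D(u,t)=0\text{ and }t<H+1\big)\quad\text{or}\quad\big(D(u,t)\ge1\text{ and }t>-3\big).
\end{equation}
\end{lemma}

The function $D$ detects one branch of critical points of $\Phi(\cdot,t)$. This branch runs back and forth in $t$ and performs one step of the line on each round trip. All other critical points have $D\ge1$, and we need no information about them.

\begin{proof}
\textbf{(two matchings):} Identify $\{0,1\}^q$ with $X_0=\{0\}\times\{0,1\}^q$. Let $*=(1,0,\ldots,0)$ and $X_1=X_0\cup\{*\}$. For $i\in\{0,1\}$, define $F_i:X_i\to\{0,1\}^q$ and $G_i:\{0,1\}^q\to X_i$ as follows. The maps $F_0$ and $G_0$ are the identity. We set $F_1(*)=0$ and $G_1(0)=*$, and elsewhere $F_1=\suc$ and $G_1=\pre$.

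Suppose that $a\in X_i$ and that exactly one of the equations $b=F_i(a)$ and $a=G_i(b)$ holds. Then $i=1$ and $a\neq*$. If the first equation holds, then $a$ solves the instance; when $b=0$, this follows from $a\ne0=\pre(0)$. If the second holds, then $b\neq 0$ and $b$ solves the instance.

\textbf{(rules):} Take circuits of fan-in two that compute $F$ from $(i,a)$ and $G$ from $(i,b)$. A \emph{memory} $y$ consists of the bits $a_0,\ldots,a_q$, the bits $b_1,\ldots,b_q$, and one bit for each gate. A \emph{rule} is a map $g(i,y)$ whose value is a memory, and each of whose components reads at most two bits. The first rule $g^0$ has components
$$g_{a_0}=i\,a_0,\qquad g_{a_j}=(1-a_0)a_j\quad(j\ge1),$$
and its other components are zero. Its fixed memories have $a\in X_i$ and all other bits zero. We obtain $g^1,\ldots,g^H$ in three stages.
\begin{enumerate}
\item One component at a time, in topological order, replace zero by the defining function of each gate of $F$, then of each bit of $b$ (a copy of an output of $F$), then of each gate of $G$.
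\item In a single \emph{reversal} step, set $g_{b_j}=b_j$ for all $j$, and let the $a$-components copy the outputs of $G$.
\item One component at a time, set to zero the gates of $F$ in reverse order, then the bits of $a$, then the gates of $G$ in reverse order.
\end{enumerate}
The last rule $g^H$ keeps $b$, sets everything else to zero, and does not read $i$. The construction has two further properties.
\begin{itemize}
\item[(R1)] In a step other than the reversal, $g^h$ and $g^{h+1}$ differ in a single component $j_h$, and neither rule reads the bit $y_{j_h}$.
\item[(R2)] In the reversal, a memory fixed by exactly one of the two rules gives a solution. Indeed, its gates are correct, $a\in X_i$, and exactly one of the two equations above holds.
\end{itemize}

\textbf{(the functions):} Let $u=(y,\xi)$, with every coordinate in $[-1,2]$; this defines $U$. The coordinate $\xi$ plays the role of $i$. Choose the following splines, all with values in $[0,1]$.
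\begin{itemize}
\item $\varrho$ equals $0$ on $(-\infty,\frac13]$ and $1$ on $[\frac23,\infty)$. We write $\bar s=\varrho(s)$.
\item $\psi$ equals $1$ on $[\frac13,\frac23]$ and $0$ outside $(0,1)$.
\item $\psi_*$ equals $1$ on $[0,H]$ and $0$ outside $(-\frac13,H+\frac13)$.
\item For each set $Z$ below, $\pi_Z$ equals $0$ within distance $\frac1{10}$ of $Z$, and $1$ at distance $\frac15$ or more.
\end{itemize}
Extend the rules multilinearly and evaluate them at $(\bar\xi,\bar y)$. Define
\begin{align*}
Y&=g^0+\sum_{h<H}\varrho(t-h)(g^{h+1}-g^h),\qquad\alpha=\varrho(-t)(1-\bar a_0)+\varrho(t-H),\\
\Phi_1&=\tfrac12|y-Y|^2+\tfrac13\xi^3-\tfrac12\xi^2+\alpha\xi,\\
D_1&=\sum_j\Big(1-\sum_{h:j_h=j}\psi(t-h)\Big)\pi_{\{0,1\}}(y_j)+\big(\psi_*(t)+\bar a_0\big)\pi_{\{0,1\}}(\xi)+\pi_{[0,1]}(\xi).
\end{align*}
Let $y^0$ be the memory with $a=*$ and all other bits zero, and let $u^0=(y^0,1)$. The required functions are
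\begin{align*}
\Phi&=\big(1-\varrho(-2-t)\big)\Phi_1+\tfrac12\varrho(-2-t)|u-u^0|^2,\\
D&=D_1+\varrho(-1-t)\sum_j\pi_{\{0\}}(u_j-u_j^0).
\end{align*}
Both are local. Assume \eqref{eq:gap}, and assume that rounding gives no solution. If $t\le-3$, testing $u'=u^0$ gives $|u-u^0|\le1/10$, so $D=0$. It remains to show that $D<1$ implies $D=0$ and $t<H+1$. From now on let $D<1$. In particular $\xi\in(-\frac15,\frac65)$, so the tests $\xi'=\xi\pm\frac45$ give $|\partial_\xi\Phi|\le1/80$.

\textbf{(the case $t<-2$):} Every coordinate of $u$ is within $1/5$ of the corresponding coordinate of $u^0$. There $Y=y^0$ and $\alpha=0$. Hence $\nabla_y\Phi=y-y^0$ and $\partial_\xi\Phi=\theta(\xi-1)$ with $\theta\ge4/5$. By \eqref{eq:gap}, $|y-y^0|\le1/10$ and $|\xi-1|\le1/64$. Thus $D=0$.

\textbf{(the case $t\ge-2$):} Here $\Phi=\Phi_1$. Call a coordinate \emph{checked} if the weight of its term $\pi_{\{0,1\}}$ in $D_1$ is at least $1$. A checked coordinate is within $1/5$ of $\{0,1\}$, so its image under $\varrho$ is Boolean and locally constant. We claim that $Y$ and $\alpha$ are locally constant in $u$.
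\begin{itemize}
\item For $t\in[h,h+1]\subset[0,H]$, we have $\alpha=0$, and $Y$ is a convex combination of $g^h$ and $g^{h+1}$. Only $y_{j_h}$ can be unchecked, and it is not read, by (R1). In the reversal every coordinate is checked.
\item For $t>H$, all of $y$ is checked, and $\xi$ is not read.
\item For $t<0$, all of $y$ is checked, and $\xi$ is read only through $\bar\xi\bar a_0$. Either $\bar a_0=0$ or $\xi$ is checked.
\end{itemize}
Therefore $\nabla_y\Phi=y-Y$ and $\partial_\xi\Phi=\xi^2-\xi+\alpha$. Testing $y'=Y$, we obtain
\begin{equation}\label{eq:near}
|y-Y|\le1/10,\qquad|\xi^2-\xi+\alpha|\le1/80.
\end{equation}
The second inequality excludes $\alpha=1$, so $t<H+1$. Since $\alpha\ge0$, it also gives $\pi_{[0,1]}(\xi)=0$.

For $t>H$ we have $Y_{a_0}=0$, and hence $\bar a_0=0$. It follows that $\alpha=0$ whenever $\psi_*(t)+\bar a_0>0$. In that case \eqref{eq:near} puts $\xi$ within $1/40$ of $\{0,1\}$. So both terms of $D_1$ involving $\xi$ vanish.

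Outside the reversal, $Y_j$ is Boolean whenever $y_j$ has positive weight. In the reversal, $Y$ is a convex combination of two Boolean vectors, and $|Y_j-\bar y_j|\le\frac1{10}+\frac15<\frac12$ for all $j$. A vector whose coefficient is at least $1/2$ must therefore equal $\bar y$. By (R2), so does the other vector, and $Y$ is again Boolean. Now \eqref{eq:near} gives $D_1=0$.

For $t>-1$ we have $D=D_1$, and we are done. For $t\le-1$, the condition $\alpha\ne1$ forces $\bar a_0=1$. Then $\bar y=g^0(\bar\xi,\bar y)$ forces $\bar\xi=1$ and $\bar y=y^0$. Every coordinate of $u-u^0$ is thus at most $1/10$ in absolute value, and $D=0$.
\end{proof}

\subsection{Winding around the loop}
Let $Z$ be a polytope and let $\Psi$ be a function on $\Omega_m\times Z$. We call $(p,z)$ a \emph{$\zeta$-equilibrium} of $\Psi$ if
\begin{align}
\nabla_p\Psi^\top v-\omega_p(v)+\epsilon\,\ell_p(v)&\ge-\zeta,&&\forall v\in\Omega_m-p,\label{eq:E1}\\
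\nabla_z\Psi^\top(z'-z)&\ge-\zeta,&&\forall z'\in Z.\label{eq:E2}
\end{align}

\begin{lemma}\label{lem:wind}
There is a constant $\zeta>0$ with the following property. From an instance of \textsc{End-of-Line}, one can compute in polynomial time a box $Z$ and a local function $\Psi$ such that every $\zeta$-equilibrium of $\Psi$ gives a solution of the instance by rounding.
\end{lemma}
\begin{proof}
The integrand of \eqref{eq:loop}, minus its mean, has a periodic $C^1$ primitive. Approximating that primitive gives a $1$-periodic spline $\phi$ and a rational $\nu>0$ such that
\begin{equation}\label{eq:phi}
\omega_\gamma(\dot\gamma)-\epsilon\,\ell_\gamma(\dot\gamma)\ge\dot\phi+4\nu\quad\text{everywhere}.
\end{equation}
Let $\Phi$ and $D$ come from Lemma~\ref{lem:branch}, and let $\bar D$ be a polynomial upper bound for $D$. Put $z=(u,t,s)\in Z=U\times[-4,H+2]\times[0,\bar D]$ and $\chi=1-\varrho$. Define
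\begin{align*}
\Gamma(s,t)&=\chi(s)\gamma(Nt)+\varrho(s)\gamma(0),\\
\Psi&=\frac{M_1}2|p-\Gamma|^2+\chi(s)\phi(Nt)+\nu Nt+\frac{M_2}2(s-D)^2+M_3\Phi.
\end{align*}
We choose the constants $M_1,\zeta,M_2$, and then the polynomially bounded integers $M_3,N$, in this order. The function $\Psi$ is then local. Let $(p,z)$ be a $\zeta$-equilibrium with $\zeta\le1$, and put $f=M_1(p-\Gamma)$.

\textbf{(the variable $p$):} There is a constant $\delta>0$ such that $\Gamma+v\in\Omega_m$ whenever $e^\top v=0$ and $|v|\le2\delta$. If $f\ne0$, test \eqref{eq:E1} with $v=\Gamma-p-\delta f/|f|$, for which $f^\top v\le-\delta|f|$. This gives $|f|\le C_1$, with a constant $C_1$ that is independent of all the parameters. Hence $|p-\Gamma|\le C_1/M_1$.

Take $M_1\ge C_1/\delta$ so large that moving the base point by at most $C_1/M_1$ changes the left side of \eqref{eq:phi} by at most $\nu/2$. Let $\delta'=\delta/\max|\dot\gamma|$, and take $\zeta\le\delta'\nu/2$. If $\chi(s)=1$, then testing \eqref{eq:E1} with $v=\delta'\dot\gamma(Nt)$ gives
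\begin{equation}\label{eq:force}
f^\top\dot\gamma(Nt)\ge\dot\phi(Nt)+3\nu.
\end{equation}

\textbf{(the variables $s$ and $u$):} We have $|\partial_s\Psi-M_2(s-D)|\le C_2$, where $C_2$ is independent of $M_2$, $M_3$ and $N$. Testing \eqref{eq:E2} with $s'=D$ gives $M_2(s-D)^2\le C_2|s-D|+1$. For a large constant $M_2$, it follows that $|s-D|\le1/4$.

Next, $\nabla_u\Psi=M_3\nabla_u\Phi-M_2(s-D)\nabla_uD$, and the last term is polynomially bounded. For a large enough polynomial $M_3$, condition \eqref{eq:E2} therefore implies \eqref{eq:gap}. Unless rounding gives a solution, \eqref{eq:dich} holds.

\textbf{(the variable $t$):} We have
$$\partial_t\Psi=N\Big(\nu+\chi(s)\big(\dot\phi(Nt)-f^\top\dot\gamma(Nt)\big)\Big)+M_3\partial_t\Phi-M_2(s-D)\partial_tD.$$
The sum of the last two terms is at most $P$ in absolute value, for a polynomial $P$ independent of $N$. Take $N\ge(P+2)/\nu$.

In the first case of \eqref{eq:dich}, $s\le1/4$ and $\chi(s)=1$. By \eqref{eq:force}, $\partial_t\Psi\le-2$, so the admissible test $t'=t+1$ violates \eqref{eq:E2}. In the second case, $s\ge3/4$ and $\chi(s)=0$. Then $\partial_t\Psi\ge2$, and the admissible test $t'=t-1$ violates \eqref{eq:E2}. Hence rounding gives a solution.
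\end{proof}

\subsection{The symmetric matrix}

\begin{lemma}\label{lem:matrix}
Let $\zeta>0$ be a constant, let $Z$ be a box with polynomially bounded rational endpoints, and let $\Psi$ be local on $[0,1]^m\times Z$. One can compute in polynomial time a symmetric rational $S$ with polynomially bounded entries and the following property. For the pair \eqref{eq:inst}, every rational $x$ with $\beta(x)\le\epsilon$ gives, in polynomial time, a $\zeta$-equilibrium of $\Psi$.
\end{lemma}
\begin{proof}
\textbf{(a quadratic model):} Rescale $Z$ to a unit cube, and write $\|p\|^2\Psi=\sum_j\psi_j(\theta_j)$, where each $\theta_j$ lists $O(1)$ of the variables. Let $\Lambda\ge1$ be a polynomial bound on the Lipschitz constants of the gradients $\nabla\psi_j$. We use the DC decomposition $\psi_j=\Lambda|\cdot|^2-h_j$. The function $h_j$ is $\Lambda$-strongly convex, and its gradient is $3\Lambda$-Lipschitz.

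In the domain of $h_j$, take a rational grid of covering radius at most $\delta$. It has polynomial size when $1/\delta$ is polynomial. Let $l_{ja}$ be the affine function tangent to $h_j$ at the grid point $a$. For probability vectors $\pi_j$ on these grids, put
$$Q(p,z,\pi)=\sum_j\Big(\Lambda|\theta_j|^2-\sum_a\pi_{ja}\,l_{ja}(\theta_j)\Big).$$
This is a quadratic polynomial. Suppose that $\nabla_\pi Q^\top(\pi'-\pi)\ge-\delta^2$ for all $\pi'$. Moving the mass of $\pi_j$ to a grid point nearest to $\theta_j$ shows that
$$\frac\Lambda2\sum_a\pi_{ja}|\theta_j-a|^2\le\sum_a\pi_{ja}(h_j-l_{ja})(\theta_j)\le\frac{3\Lambda}2\delta^2+\delta^2\le3\Lambda\delta^2.$$
So the $j$th summand of $Q$ differs from $\psi_j$ by at most $3\Lambda\delta^2$ in value, and by at most $8\Lambda\delta$ in its gradient with respect to $\theta_j$. On $\Omega_m$, the norm $\|p\|$ lies between two positive constants. We can therefore choose inverse polynomial $\delta$ and $\zeta'$ such that every $\zeta'$-equilibrium $(p,(z,\pi))$ of $Q/\|p\|^2$ gives a $\zeta$-equilibrium $(p,z)$ of $\Psi$.

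Replace each $z_i$ by the pair $(z_i,1-z_i)$. The variables other than $p$ now form a vector $y=(y^1,\ldots,y^J)$ in a product $\Delta$ of unit simplices. Multiply the terms of degree less than two by powers of $e^\top p$. This makes $Q(p,y)$ a quadratic form without changing it on $\Omega_m\times\Delta$.

\textbf{(definition of $S$):} For a large integer $M$, put
$$r_j=e^\top y^j-e^\top p,\qquad\tilde Q=Q+M\sum_jr_j^2.$$
Write $x=(p,y/M)$, and define $S$ by $\frac12x^\top Sx=-\tilde Q(p,y)$. Below, $C$ denotes various polynomial bounds that are independent of $M$. We take $M$ polynomial and large compared with all of them.

Let $\beta(x)\le\epsilon$ and $R=\tilde Q/\|x\|^2$, so that $\lambda(x)=-2R$. For $V=(v,v'/M)\in\cT(x)$, inequality \eqref{eq:beta2} reads
\begin{multline}\label{eq:test}
\nabla_p\tilde Q^\top v+\nabla_y\tilde Q^\top v'-2R\Big(\langle p,v\rangle+\frac{y^\top v'}{M^2}\Big)-v^\top K_0p\\
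\ge-\epsilon\|x\|\min_s\|V-sx\|.
\end{multline}

\textbf{($p$ is not small):} Scale $x$ so that $e^\top p+e^\top y=1$. From $e^\top y=Je^\top p+\sum_j r_j$, we get $|Q|\le C(\|p\|^2+\sum_j r_j^2)$. For $M\ge C$, this gives $R\ge-C$.

Let $v_0$ minimize $\|\cdot\|$ on $\Omega_m$. Its optimality condition gives $B_0v_0\ge0$, and so $-2R\langle p,v_0\rangle\le C$. Testing \eqref{eq:test} with $(v,v')=(v_0,0)$ now gives $2M\sum_jr_j\le C$. Since $\sum_jr_j=1-(J+1)e^\top p$, we conclude that $e^\top p\ge1/(2J+2)$.

\textbf{($y$ is close to $\Delta$):} Scale $x$ again, so that $e^\top p=1$. Then $e^\top y\le2J+2$ and $|R|\le CM$. With $v=0$, inequality \eqref{eq:test} gives
\begin{equation}\label{eq:testy}
\nabla_y\tilde Q^\top v'\ge-C|v'|/M
\end{equation}
for every admissible $v'$. A coordinate vector in block $j$ gives $2Mr_j\ge-C$, and hence $e^\top y^j\ge1/2$. The direction $-y^j$ in block $j$ then gives $2Mr_j\le C$. Thus $|r_j|\le C/M$.

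Put $\hat y^j=y^j/e^\top y^j$. Then $\hat y\in\Delta$ has the same support as $y$, and
$$|\hat y-y|\le C/M,\qquad\big|R-Q(p,\hat y)/\|p\|^2\big|\le C/M,\qquad\big|\|x\|-\|p\|\big|\le C/M.$$

\textbf{(equilibrium):} The directions $v\in\Omega_m-p$ and $v'\in\Delta-\hat y$ are admissible, and they leave every $r_j$ unchanged. So \eqref{eq:testy} gives $\nabla_yQ(p,\hat y)^\top v'\ge-C/M$. Dividing \eqref{eq:test} with $v'=0$ by $\|p\|^2$ gives, at the point $(p,\hat y)$,
$$\nabla_p\big(Q/\|p\|^2\big)^\top v-\omega_p(v)\ge-\epsilon\,\ell_p(v)-C/M.$$
For $M\ge C/\zeta'$, the point $(p,\hat y)$ is therefore a $\zeta'$-equilibrium of $Q/\|p\|^2$. The entries of $S$ are at most $CM^3$ in absolute value.
\end{proof}

\subsection{Proof of the lower bound in Theorem~\ref{thm:main}}
\begin{proof}
\textbf{(hardness):} Apply Lemmas~\ref{lem:loop}, \ref{lem:wind} and \ref{lem:matrix}. The pair \eqref{eq:inst} has $B\in\cB$ and $c\|K\|=c\|K_0\|=\epsilon$, and $\|A\|/\|K\|$ is polynomially bounded. Every solution of $\mathrm P_c(\cB)$ gives a solution of \textsc{End-of-Line}. Replacing $A$ by $B+tA$, with a suitable inverse polynomial $t>0$, leaves the solutions unchanged and ensures $\|A-B\|\le1/2$.

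\textbf{(membership):} We use the following result \cite{Papa,EY}. Let a map from a polytope to itself be computable in polynomial time, with a Lipschitz constant at most exponential in the input size. Then finding a point that it moves by at most $\delta$ is in PPAD, with $\delta$ given in binary.

Apply this to the map that sends $x\in\Omega_n$ to the Euclidean projection $x'$ of $x-w(x)$ onto $\Omega_n$. Suppose that $|x'-x|\le\delta$. For $v\in\cT(x')$ with $e^\top v=0$, we have $v^\top(x'-x+w(x))\ge0$. Hence $v^\top w(x')\ge-C\delta|v|$, where $C$ is at most exponential in the input size. A general $v\in\cT(x')$ can be replaced by $v-(e^\top v)x'$ without changing $v^\top w(x')$. By Lemma~\ref{lem:beta}, $\beta(x')\le C'\delta$, with $C'$ at most exponential. An exponentially small $\delta$ gives $\beta(x')\le c\|K\|$.
\end{proof}

\section{The NLP formulations of \eqref{eq:aeicp}}\label{sec:nlp}

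The three formulations used in \cite{NiuA} minimize
$$f(x,y,w)=|y-zx|^2+x^\top w$$
over
$$\mathcal P(A)=\{(x,y,w)\ge0:w=Bx-Ay,\ e^\top x=1\}.$$
The formulations called NLP1 and NLP2 there take $z=e^\top y$, and differ only in whether $w$ is eliminated. The formulation NLP3 takes $z=x^\top y/|x|^2$. For positive definite $A$, the zeros of $f$ correspond bijectively to the solutions $(x,1/z)$ of \eqref{eq:aeicp} with $x\in\Omega_n$.

The next example shows that Theorem~\ref{thm:dca} has no analogue for the critical points of these formulations. It starts from the known fact that \eqref{eq:aeicp} can have exponentially many solutions \cite{Seeger}, and perturbs all but one of them away.

\begin{proposition}\label{prop:nlp}
For every $n\ge2$, there is a symmetric positive definite $A$, with condition number less than $2$, such that for $B=I$:
\begin{itemize}
\item \textbf{(uniqueness)} \eqref{eq:aeicp} has exactly one complementary eigenvector in $\Omega_n$;
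\item \textbf{(spurious minimizers)} each of the three formulations has at least $2^{n-1}-1$ local minimizers with $\beta(x)>0$.
\end{itemize}
\end{proposition}
\begin{proof}
Write $x=(x',x_n)$, and let
$$A_\theta=\begin{bmatrix}2nI-ee^\top&\theta e\\\theta e^\top&2n+1\end{bmatrix},\qquad\theta\ge0.$$
The eigenvalues of $A_0$ lie in $[n+1,2n+1]$, so the condition number is less than $2$ for small $\theta$. The vector $w=\lambda x-A_\theta x$ has blocks
$$w'=(\lambda-2n)x'+(e^\top x'-\theta x_n)e,\qquad w_n=(\lambda-2n-1)x_n-\theta e^\top x'.$$
For $\theta=0$, the solutions in $\Omega_n$ are the last vertex and the $2^{n-1}-1$ uniform distributions on nonempty subsets of $\{1,\ldots,n-1\}$.

\textbf{(uniqueness):} Let $\theta>0$. The condition $w_n\ge0$ forces $x_n>0$ and $\lambda\ge2n+1$. Next, $(x')^\top w'=0$ forces $e^\top x'<\theta x_n$, and then $w'\ge0$ forces $x'>0$. So $x$ is a positive eigenvector of $A_\theta$ with $x_n>1/(1+\theta)$. Two positive eigenvectors are not orthogonal, so they have the same eigenvalue. The equation $w'=0$ then determines $x'$ from $x_n$. Hence the solution in $\Omega_n$ is unique.

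\textbf{(spurious minimizers):} The function $f$ has finitely many zeros on $\mathcal P(A_0)$. Around the $2^{n-1}-1$ zeros with $x_n=0$, take disjoint closed balls of radius less than $1/4$ that contain no other zero. By compactness, there is $\delta>0$ such that, for all small $\theta$, we have $f\ge\delta$ at the points of $\mathcal P(A_\theta)$ on the boundaries of these balls.

Let $(x,y,w)$ be one of the centers. Since $A_\theta y\ge A_0y$, the point $(A_\theta y+w,y,w)$ is nonnegative. After division by $e^\top(A_\theta y+w)$, it belongs to $\mathcal P(A_\theta)$, and it tends to the center as $\theta\to0$. So for small $\theta>0$, the minimum of $f$ over the part of $\mathcal P(A_\theta)$ in each ball is less than $\delta$. This minimum is attained in the open ball, at a local minimizer with $x_n<1/4$. Its $x$-component is not the unique complementary eigenvector.
\end{proof}

\section{Conclusions}

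We identified the best backward error, relative to the skew part of $A$, that polynomial-time algorithms can guarantee for \eqref{eq:aeicp}, assuming that PPAD is not solvable in polynomial time. The constant is $1$ for general symmetric positive definite $B$, $\sqrt{2/3}$ for those with nonnegative entries, and $\kappa_I$ for $B=I$. In all three cases DCA-S comes arbitrarily close to it. Acceleration may reduce the number of iterations, but it cannot improve these constants.

Several questions remain open. We have only enclosed $\kappa_I$ in an interval of length about $0.01$. The exponent $3$ in the iteration bound may not be optimal, and it would be of interest to combine DCA-S with the hybrid accelerations of \cite{NiuA}. Finally, our upper bound does not cover nonsymmetric $B$, and our lower bound does not cover instances in which $\|A\|/\|K\|$ is bounded by a constant.

\end{document}
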